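\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\br}{\bar\rho}

\title{Certified Off-Policy Memory-Efficient Policy Search\\ and the All-or-Nothing Value of Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Memory-efficient off-policy policy search is known to reach $\|\nabla J\|^2\le\epsilon$ with $O(\epsilon^{-3/2})$ samples when its gradient estimates are unbiased, bounded and Lipschitz. Learned critics, dependent samples and heavy-tailed emphatic traces violate these conditions. We give an algorithm that needs none of them. It reads one behavior trajectory, keeps $O(d)$ numbers, and certifies its output without knowing the tails of the importance weights. For importance ratios at most $\br$ and discount $\bg$ it uses $\tilde O(\epsilon^{-(q+1)/2})$ transitions, where $q=\max\{2,\log\br/\log(1/\bg)\}$. We prove a matching lower bound, already in logarithmic dimension, for learners that access states through polynomially many policy evaluations. The bound holds for every replay buffer of size up to $\epsilon^{-q/2}$, ignoring logarithms. Just above that size the complexity falls to $\tilde\Theta(\epsilon^{-q/2})$.
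\end{abstract}

\section{Introduction}
\textit{Off-policy policy search} improves a parametric policy $\pi_\theta$, $\theta\in\R^d$, from the experience of a different policy $\mu$. The two policies visit different states, and emphatic weighting corrects for this with discounted products of importance ratios \citep{sutton16,imani,geoff}. Such products can have infinite variance even when each ratio is bounded.

\emph{Stochastic variance reduction} was brought to this problem by \citet{lyu}. Their algorithm VOMPS combines emphatic weighting with STORM \citep{storm} and stores no reference batch. Their main theorem states that $O(\epsilon^{-3/2})$ samples suffice for $\E\|\nabla J\|^2\le\epsilon$. The theorem has two limitations. First, it treats the gradient estimate as conditionally unbiased, which leaves out the error of the critic, the error of the density ratio, and the dependence along the trajectory. Second, it assumes that the estimate is bounded and Lipschitz, which leaves out heavy-tailed traces. \citet{xu21} raise similar concerns. Their alternative learns the corrections, and its guarantee contains an approximation error.

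In this paper, we remove both limitations and determine what memory efficiency costs. We propose \textbf{C}ertified \textbf{O}ff-policy \textbf{M}emory-efficient \textbf{P}olicy \textbf{S}earch (COMPS), and make two contributions. \textbf{(1)} COMPS finds a stationary point of the true objective from a single trajectory. Its output is valid with no assumption on the tails of the importance weights, and its sample complexity adapts to these tails. Up to logarithms, the rate of VOMPS survives whenever the discounted products have bounded second moments. \textbf{(2)} The complexity of COMPS is optimal up to logarithms for every discount and every bound on the ratios. This remains true against learners with a replay buffer, until the buffer can hold nearly all the data that a batch method needs. To our knowledge, this is the first characterization of the trade-off between buffer size and sample size in policy search.

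Sec.~\ref{sec:prelim} gives the background. Sec.~\ref{sec:alg} presents the algorithm and the results, Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We recall the optimizer and the objective on which VOMPS and COMPS are built.

\subsection{Stochastic Recursive Momentum}
Let $Z_t(\cdot)$ be a random estimate of $\nabla J(\cdot)$. STORM evaluates it at two consecutive iterates and sets
\begin{equation}\label{eq:storm}
g_t=Z_t(\theta_t)+(1-\alpha)\big(g_{t-1}-Z_t(\theta_{t-1})\big),\qquad \theta_{t+1}=\theta_t+\eta g_t .
\end{equation}
We call $\theta$ \emph{$\epsilon$-stationary} if $\|\nabla J(\theta)\|^2\le\epsilon$.

\subsection{Off-Policy Policy Search and the Counterfactual Objective}
Consider a Markov decision process (MDP) with arbitrary measurable state and action spaces, rewards $|r(s,a)|\le1$ and discount $\gamma\in(0,1)$. The learner observes one trajectory of $\mu$, started anywhere. We assume $\pi_\theta(\cdot|s)\ll\mu(\cdot|s)$, with a known ratio $\rho_\theta(s,a)$. Write $P_\theta,P_\mu$ for the state kernels, $V_\theta$ for the value function, and $d_\mu$ for the stationary law of $P_\mu$.

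Given $\hat\gamma\in[0,1)$ and an interest function $0\le\hat i\le1$, the \emph{counterfactual objective} \citep{geoff} is
\[
J(\theta)=\int \hat i\,V_\theta\,\mathrm{d}d_{\hat\gamma},\qquad d_{\hat\gamma}=(1-\hat\gamma)\sum_{l\ge0}\hat\gamma^l d_\mu P_\theta^l .
\]
This is the objective of VOMPS. The case $\hat\gamma=0$ is the excursion objective of ACE-STORM.

Let $\bg=\max\{\gamma,\hat\gamma\}$. Along a behavior trajectory $(s_h,a_h,r_h)_{h\ge0}$ define
\[
X_h(\theta)=\bg^h\prod_{l=0}^h\rho_\theta(s_l,a_l),\quad
e_h(\theta)=\sum_{l=0}^h\nabla\log\pi_\theta(a_l|s_l),\quad
w_h=\frac{1-\hat\gamma}{\bg^h}\sum_{l=0}^h\hat\gamma^l\gamma^{h-l}\,\hat i(s_l).
\]
Emphatic traces are sums of products of the same form as $X_h$. Let $\E_s$ and $\E_{d_\mu}$ denote expectation under $\mu$ from the indicated start. A change of measure gives
\begin{equation}\label{eq:J}
J(\theta)=\E_{d_\mu}\sum_{h\ge0}w_hr_hX_h(\theta),\qquad \E_sX_h(\theta)=\bg^h,\qquad 0\le w_h\le h+1 .
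\end{equation}

\section{Algorithm Design and Analysis}\label{sec:alg}
\subsection{COMPS Algorithm Design}
COMPS cuts the trajectory into consecutive \emph{blocks} of length $H=O(\log(1/\epsilon))$, and restarts the index $h$ in each block. It has four components, collected in Algorithm~\ref{alg}. Below, $W$ bounds the score function and $\nu=\sqrt\epsilon/20$. The other hyperparameters are listed in Appendix~\ref{app:hyper}.

\textit{First}, the \textit{trace update} clips the products at a level $M$ and computes, for each block,
\begin{equation}\label{eq:Z}
Z(\theta)=\sum_{h<H}w_hr_h\min\{X_h(\theta),M\}\,e_h(\theta),\qquad
Y(\theta)=W\sum_{h<H}(h+1)^2\min\{X_h(\theta),M\}.
\end{equation}
Each of $X_h,e_h,w_h$ obeys a one-step recursion, so a transition is discarded as soon as it has been read.

\textit{Second}, the \textit{actor update} is Eq.~\eqref{eq:storm}, where $Z_t$ is the average of $Z$ over the next $n$ blocks and $g_0=Z_0(\theta_0)$. Both evaluation points are known before these blocks arrive. The two averages are therefore running sums, and no batch is stored.

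\textit{Third}, the \textit{certificate} measures the bias due to clipping. The mean of $X_h$ is known exactly, so the mass removed by clipping can be estimated from clipped values alone. This observation is due to \citet{bottou}. A \emph{test} of $\theta$ computes the averages $\hat Z,\hat Y$ over $n'$ new blocks, and passes if
\begin{equation}\label{eq:test}
\|\hat Z\|+G_H-\hat Y\le17\nu,\qquad\text{where } G_H=W\sum_{h<H}(h+1)^2\bg^h .
\end{equation}
Up to logarithms, a test that is valid for all tails costs no more than the run it checks.

\textit{Fourth}, the \textit{clipping level} doubles until a candidate is accepted.

\begin{algorithm}[t]
\caption{Certified Off-policy Memory-efficient Policy Search (COMPS)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\theta_0$, accuracy $\epsilon$, confidence $\delta$.
\FOR{stage $j=0,1,2,\dots$}
\STATE Set $M=2^j$ and draw $\hat t$ uniformly from $\{0,\dots,K-1\}$.
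\STATE Run $K$ \textbf{actor updates} from $\theta_0$ and keep $\hat\theta=\theta_{\hat t}$.
\STATE Run $R_j$ \textbf{tests} of $\hat\theta$. If more than half pass, \textbf{output} $\hat\theta$ and halt.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
We keep the first assumption of \citet{lyu} and drop their second. We also quantify the ergodicity of the behavior chain.

\begin{assumption}[\textbf{Bounded Gradient}]\label{a1}
On a support that does not depend on $\theta$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is $C^2$, with $\|\nabla\log\pi_\theta(a|s)\|\le W$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le U$.
\end{assumption}

\begin{assumption}[\textbf{Behavior Mixing}]\label{a2}
Let $\mathsf d(t)=\sup_s\|P_\mu^t(s,\cdot)-d_\mu\|_1$. Then $\sum_{t\ge0}\mathsf d(t)\le\tau$ for a known $\tau\ge1$.
\end{assumption}

The tails enter through the \emph{coverage scale}, which the algorithm does not know:
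\[
M_\epsilon=\inf\Big\{M\ge1:\ \sup_{\theta,\,s,\,h<H}\E_s\min\{X_h(\theta),\,X_h(\theta)^2/M\}\le\frac{\nu}{WH^3}\Big\}\in[1,\infty].
\]
Hidden constants may depend on $W,U,\gamma,\hat\gamma$ and on the parameters $p,\sigma,\br,\kappa$ below, but not on $d$, $\tau$ or the size of the MDP. A tilde hides powers of logarithms.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $\epsilon,\delta\in(0,1/2)$. Algorithm~\ref{alg} keeps $O(d)$ numbers and evaluates the policy at most twice per transition. Let $T$ be the number of transitions it reads.
\begin{enumerate}
\item[(a)] The probability that it outputs a point with $\|\nabla J(\hat\theta)\|^2>\epsilon$ is at most $\delta$.
\item[(b)] If $M_\epsilon<\infty$, it halts almost surely and $\E T=\tilde O\big(M_\epsilon/\epsilon+\tau\epsilon^{-3/2}\big)$.
\item[(c)] If $\sup_{\theta,s,h}\E_sX_h^p\le\sigma$ for some $p\in(1,2]$, then with $q=p/(p-1)$,
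\[
\E T=\tilde O\big(\epsilon^{-(q+1)/2}+\tau\epsilon^{-3/2}\big).
\]
In particular, if $\rho_\theta\le\br$ for all $\theta$, this bound holds with
\begin{equation}\label{eq:q}
q=\max\Big\{2,\ \frac{\log\br}{\log(1/\bg)}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $\nabla J$ is bounded, the choice $\delta=\epsilon$ gives $\E\|\nabla J(\hat\theta)\|^2=O(\epsilon)$, the criterion of \citet{lyu}. Bounded traces correspond to $p=\infty$, whereas Theorem~\ref{thm:upper} has the exponent $3/2$ already for $p=2$. It also covers every finite action set with uniform behavior, at any discount.

To state the lower bound we fix the access model. A \emph{learner with buffer $B$} is a randomized algorithm with two operations. It can \emph{read} the next transition, which reveals the action, the reward and an opaque handle to the state. It can \emph{query} any $\theta\in\R^d$ at a state $s$ whose handle it holds, which reveals $\hat i(s)$, the function $\rho_\theta(s,\cdot)$ and all its derivatives in $\theta$. It holds at most $B$ handles at a time and cannot recover a discarded one. Its other memory and its computation are unlimited. COMPS has $B=1$.

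\begin{theorem}\label{thm:lower}
Fix $\gamma,\hat\gamma$, constants $W,U,\kappa>0$ and $\br>1$, and define $q$ by Eq.~\eqref{eq:q}. For all small $\epsilon$ there are integers $k=\tilde\Omega(\epsilon^{-1/2})$ and $N=\tilde\Omega(\epsilon^{-q/2})$ with the following property. For every learner with buffer $B$ that makes at most $\epsilon^{-\kappa}$ queries, there is a problem satisfying Assumptions~\ref{a1} and~\ref{a2}, with $\hat i\equiv1$, $\rho_\theta\le\br$ and $d,\tau=O(\log(1/\epsilon))$, on which with probability at least $1/2$ one of the following occurs:
\begin{enumerate}
\item[(i)] the output has $\|\nabla J(\hat\theta)\|^2\ge4\epsilon$;
\item[(ii)] the learner reads at least $\max\{N,\,k(N-B)\}$ transitions and makes at least $kN$ queries.
\end{enumerate}
\end{theorem}

The dimension is small enough for a batch method to do better by uniform convergence. Theorem~\ref{thm:lower} therefore separates learners by their memory.

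\begin{corollary}\label{cor}
Fix $\kappa>q/2+1$ and a large constant $C_1$. Consider the problems satisfying Assumptions~\ref{a1} and~\ref{a2} with $\rho_\theta\le\br$ and $d,\tau\le C_1\log(1/\epsilon)$. Let $T^*(B)$ be the least number of transitions with which some learner, with buffer $B$ and at most $\epsilon^{-\kappa}$ queries, finds an $\epsilon$-stationary point with probability $2/3$ on each of them. There is a constant $C_2$ such that
\[
T^*(B)=\begin{cases}
\tilde\Theta(\epsilon^{-(q+1)/2}),&1\le B\le\epsilon^{-q/2}\log^{-C_2}(1/\epsilon),\\[2pt]
\tilde\Theta(\epsilon^{-q/2}),&B\ge\epsilon^{-q/2}\log^{C_2}(1/\epsilon).
\end{cases}
\]
\end{corollary}

In this model, a learner with a small buffer can attain the exponent $3/2$ if and only if $\bg^2\br\le1$. In that regime a buffer of size $\epsilon^{-0.99}$ gains at most logarithmic factors over a buffer of size one. By Theorem~\ref{thm:lower}, even an unlimited buffer cannot improve on the number of queries of COMPS by more than logarithmic factors. Table~\ref{tab} compares the guarantees.

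\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Data & Condition on the noise & Samples\\
\midrule
VOMPS \citep{lyu} & unbiased estimates & bounded, Lipschitz & $O(\epsilon^{-3/2})$\\
DEF-PG \citep{pacz} & on-policy episodes & policy regularity & $O(\epsilon^{-3/2})$\\
Theorem~\ref{thm:upper}(b) & one behavior trajectory & any tails & $\tilde O(M_\epsilon/\epsilon+\epsilon^{-3/2})$\\
Theorem~\ref{thm:upper}(c) & one behavior trajectory & $\rho_\theta\le\br$, unknown $\br$ & $\tilde O(\epsilon^{-(q+1)/2})$\\
Theorem~\ref{thm:lower}, $B\le N/2$ & one behavior trajectory & $\rho_\theta\le\br$ & $\tilde\Omega(\epsilon^{-(q+1)/2})$\\
Theorem~\ref{thm:nolog} & one behavior trajectory & known moment $p>2$ & $O(\epsilon^{-3/2})$\\
\bottomrule
\end{tabular}
\caption{Samples needed for an $\epsilon$-stationary point, with the dependence on $\tau$ omitted.}\label{tab}
\end{table}

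\begin{remark}
The second assumption of \citet{lyu} concerns their own estimator, so it is not formally comparable with a moment bound on $X_h$. Their oracle setting is nevertheless covered by the proof of Lemma~\ref{lem:actor}, with zero bias and $\mathcal V=1$. Theorem~\ref{thm:lower} does not apply to learners with further knowledge of the MDP, such as an exact critic or features known to represent it.
\end{remark}

\subsection{Geometric-Block Algorithm Design}
When a moment of order $p>2$ is known, the logarithms can be removed. Following the randomized truncation of \citet{rhee}, draw the block lengths $\ell\ge1$ independently of each other and of the trajectory, put $b_h=\Prob(\ell>h)$, and use
\begin{equation}\label{eq:Zgen}
Z(\theta)=\sum_{h<\ell}b_h^{-1}w_hr_h\min\{X_h(\theta),M\}\,e_h(\theta).
\end{equation}
Eq.~\eqref{eq:Z} is the case $\ell\equiv H$.

\begin{theorem}\label{thm:nolog}
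Let Assumptions~\ref{a1} and~\ref{a2} hold, and suppose $\sup_{\theta,s,h}\E_sX_h^p\le\sigma$ for some $p>2$. Take $M=\infty$ and $b_h=b^h$ with $b=\bg^{(p-2)/(2p-2)}$. A single stage without tests returns $\hat\theta$ with $\E\|\nabla J(\hat\theta)\|^2\le\epsilon$. It keeps $O(d)$ numbers and reads $O(\tau\epsilon^{-3/2})$ transitions in expectation.
\end{theorem}

\section{Related Work}\label{sec:related}
Three lines of work are closest to ours.

The first concerns off-policy gradients. Methods that learn the distribution correction have guarantees up to an approximation error \citep{cofpac,xu21}. Our estimator is per-decision importance sampling \citep{precup} with clipped weights \citep{ionides}. Rates near $1/\epsilon$ are known when the data are stored and reused \citep{ni,monte}. The large-buffer upper bound in Corollary~\ref{cor} is a routine argument of that kind, included to locate the threshold.

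The second is variance reduction under weaker noise conditions. \citet{pengz} treats Markovian samples. The exponent in Theorem~\ref{thm:upper}(c) is known for independent unbiased oracles with heavy tails \citep{liu,fradin}, and \citet{fradin} give lower bounds in that model. Theorem~\ref{thm:upper} attains this exponent from a behavior trajectory, with an additive mixing term and with a certificate that needs no moment bound.

The third concerns lower bounds. The bounds of \citet{arjevani} and \citet{fradin} are for general oracles, which need not come from an MDP. \citet{pacz} obtain the exponent $3/2$ in a black-box policy model that allows rewards to depend on $\theta$. Our instances have a fixed bounded reward and bounded ratios, and they withstand replay. The construction borrows several ideas. Noise that hides only the next link of a chain is from \citet{arjevani}. Hidden paths in low dimension go back to \citet{aldous} and \citet{vavasis}, the clock coordinate to \citet{zhang06}, and periodic hard functions appear in \citet{hz}. Sign vectors hidden behind weakly biased samples are used by \citet{pengy}. A run of correct actions is used to make off-policy evaluation hard by \citet{hu}.

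\section{Conclusion}\label{sec:conc}
We have shown that memory-efficient off-policy policy search needs neither an unbiased gradient oracle nor bounded traces. We have also determined its sample complexity, up to logarithms, as a function of the buffer size. The exact logarithmic factors, an unknown behavior policy and the endpoint $\hat\gamma=1$ are not treated here.

\clearpage
\begin{center}{\Large\textbf{Appendix}}\end{center}
\appendix

\section{Hyperparameters in Algorithm~\ref{alg}}\label{app:hyper}
Define
\[
G=W\sum_{h\ge0}(h+1)^2\bg^h,\qquad L=(W^2+U)\sum_{h\ge0}(h+1)^3\bg^h,\qquad\Delta=\frac2{1-\gamma}.
\]
Lemma~\ref{lem:est} shows that $\|\nabla J\|\le G$, so we may assume $\epsilon<G^2$. Let $H$ be the least integer with $G-G_H\le\nu$. The actor uses
\[
\eta=\frac1{4L},\quad\alpha=\frac\nu G,\quad K=\Big\lceil\frac{8L\Delta+2G^2}{\nu^2}\Big\rceil,\quad n=\Big\lceil\frac{2\mathcal V+8\tau}{\alpha}\Big\rceil,\quad\mathcal V=\frac{H^5M\nu}{W}.
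\]
The tests use
\[
n'=\Big\lceil\frac{16W^2H^6M+64G^2\tau}{\nu^2}\Big\rceil,\qquad R_j=\big\lceil8\log(2^{j+3}/\delta)\big\rceil .
\]
For Theorem~\ref{thm:nolog}, take instead $\mathcal V=\sigma^{1/(p-1)}\big(\sum_{h\ge0}(h+1)^3b^{h/2}\big)^2$.

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:nolog}}
The three lemmas of this section hold for the general estimator \eqref{eq:Zgen}. For a function $\Phi$ of one block, write $\bar\Phi=\E_{d_\mu}\Phi$. Call $\mathcal V$ \emph{valid} if
\[
\sqrt{\mathcal V}\ge\sum_{h:\,b_h>0}(h+1)^3b_h^{-1/2}\sup_{\theta,s}\big(\E_s\min\{X_h(\theta),M\}^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:est}
We have $\nabla J=\E_{d_\mu}\sum_hw_hr_hX_he_h$, $\|\nabla J\|\le G$ and $\|\nabla^2J\|\le L$. For all $s,\theta,\theta'$,
\[
\E_s\|Z(\theta)\|\le G,\qquad\E_s\|Z(\theta)-Z(\theta')\|\le L\|\theta-\theta'\| .
\]
If $\mathcal V$ is valid, then also $\E_s\|Z(\theta)\|^2\le\mathcal VG^2$ and $\E_s\|Z(\theta)-Z(\theta')\|^2\le\mathcal VL^2\|\theta-\theta'\|^2$.
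\end{lemma}
\begin{proof}
Assumption~\ref{a1} gives $\nabla X_h=X_he_h$, $\|e_h\|\le(h+1)W$ and $\|\nabla e_h\|\le(h+1)U$. Hence $X_h(\theta')\le\exp((h+1)W\|\theta'-\theta\|)X_h(\theta)$, which justifies differentiating each term of Eq.~\eqref{eq:J} twice under the expectation. The differentiated series are dominated by the series defining $G$ and $L$.

Along a unit-speed segment, $\min\{X_h,M\}e_h$ is absolutely continuous. Almost everywhere its derivative has norm at most $(h+1)^2(W^2+U)\min\{X_h,M\}$. The factor $\mathbf 1\{\ell>h\}/b_h$ is independent of the trajectory, with mean $1$ and second moment $1/b_h$. Integrate along the segment and apply Minkowski's inequality in $L^1$ and $L^2$. Since $W\le G$ and $W^2+U\le L$, the four bounds follow.
\end{proof}

\begin{lemma}\label{lem:avg}
Suppose $\|\E_s\Phi\|\le a$ and $\E_s\|\Phi\|^2\le v^2$ for all $s$. From any start, the average $\hat\Phi$ over $n$ consecutive blocks satisfies
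\[
\|\E\hat\Phi-\bar\Phi\|\le a\tau/n,\qquad\E\|\hat\Phi-\bar\Phi\|^2\le(2v^2+8a^2\tau)/n .
\]
\end{lemma}
\begin{proof}
Let $S_i$ be the first state of block $i$, and let $f(s)=\E_s\Phi-\bar\Phi$, so $\|f\|\le2a$. Given the history up to $S_i$, the law of $S_{i+l}$ is a mixture of the laws $P_\mu^t(S_i,\cdot)$ with $t\ge l$. Since $\mathsf d$ is nonincreasing, the conditional mean of $f(S_{i+l})$ has norm at most $a\,\mathsf d(l)$. This proves the first claim. It also gives
\[
\E\Big\|\sum_if(S_i)\Big\|^2\le2n\sum_{l\ge0}2a\cdot a\,\mathsf d(l)\le4na^2\tau .
\]
The terms $\Phi_i-\E_{S_i}\Phi$ are martingale differences, so their sum has second moment at most $nv^2$. Combine the two sums with $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.
\end{proof}

The next lemma adapts the error recursion of STORM to conditionally biased estimates.

\begin{lemma}\label{lem:actor}
Suppose $\mathcal V$ is valid and $\|\bar Z(\theta)-\nabla J(\theta)\|\le2\nu$ for all $\theta$. Then, from any start, the candidate of a stage satisfies $\E\|\nabla J(\hat\theta)\|^2\le17\nu^2$.
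\end{lemma}
\begin{proof}
Let $\varepsilon_t=g_t-\bar Z(\theta_t)$. Lemmas~\ref{lem:est} and~\ref{lem:avg} give $\E\|\varepsilon_0\|^2\le\alpha G^2$. For $t\ge1$, condition on the history before update $t$, and write $\E_t$ for this conditional expectation. Put
\[
\Phi=\alpha Z(\theta_t)+(1-\alpha)\big(Z(\theta_t)-Z(\theta_{t-1})\big),\qquad a_t=\alpha G+L\eta\|g_{t-1}\| .
\]
Then $\varepsilon_t=(1-\alpha)\varepsilon_{t-1}+\zeta_t$ with $\zeta_t=\hat\Phi-\bar\Phi$. By Lemma~\ref{lem:est}, Lemma~\ref{lem:avg} applies with $a=a_t$ and $v^2=\mathcal Va_t^2$. Thus $\|\E_t\zeta_t\|\le\alpha a_t$ and $\E_t\|\zeta_t\|^2\le\alpha a_t^2$, and
\[
\E_t\|\varepsilon_t\|^2\le(1-\alpha)^2\|\varepsilon_{t-1}\|^2+2\alpha(1-\alpha)a_t\|\varepsilon_{t-1}\|+\alpha a_t^2\le(1-\alpha)\|\varepsilon_{t-1}\|^2+2\alpha a_t^2 .
\]
Since $2a_t^2\le4\alpha^2G^2+\|g_{t-1}\|^2/4$, summation gives
\begin{equation}\label{eq:err}
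\sum_{t<K}\E\|\varepsilon_t\|^2\le G^2+4K\nu^2+\frac14\sum_{t<K}\E\|g_t\|^2 .
\end{equation}
By $L$-smoothness, any step $\theta_{t+1}=\theta_t+\eta g_t$ satisfies
\begin{equation}\label{eq:asc}
\|\nabla J(\theta_t)\|^2\le\frac2\eta\big(J(\theta_{t+1})-J(\theta_t)\big)-(1-L\eta)\|g_t\|^2+\|g_t-\nabla J(\theta_t)\|^2 .
\end{equation}
The last term is at most $2\|\varepsilon_t\|^2+8\nu^2$. Sum over $t<K$, use $\sup J-\inf J\le\Delta$, and insert Eq.~\eqref{eq:err}. The coefficient of $\sum_t\E\|g_t\|^2$ is $-3/4+1/2<0$. Therefore
\[
\frac1K\sum_{t<K}\E\|\nabla J(\theta_t)\|^2\le\frac{8L\Delta+2G^2}K+16\nu^2\le17\nu^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The claims on memory and evaluations follow from the description of the algorithm. By Eq.~\eqref{eq:J},
\[
G_H-\bar Y=W\sum_{h<H}(h+1)^2\,\E_{d_\mu}(X_h-M)_+ .
\]
Comparing $\bar Z$ with the series for $\nabla J$ gives, for every $\theta$ and $M$,
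\begin{equation}\label{eq:bias}
\|\nabla J-\bar Z\|\le G_H-\bar Y+\nu .
\end{equation}

(a) We always have $\E_s\min\{X_h,M\}^2\le M\E_sX_h\le M$. Hence $\E_sY^2\le W^2H^6M$. Also $\|Z\|\le Y$ and $\E_sY\le G$. Call a test \emph{accurate} if $\|\hat Z-\bar Z\|\le\nu$ and $|\hat Y-\bar Y|\le\nu$. By Lemma~\ref{lem:avg} and Markov's inequality, each test is accurate with conditional probability at least $3/4$.

Call a stage \emph{reliable} if more than half of its tests are accurate. By comparison with a binomial variable and Hoeffding's inequality, stage $j$ is unreliable with conditional probability at most $\exp(-R_j/8)\le2^{-j-3}\delta$. If a reliable stage accepts, then some accurate test has passed. In that case $\|\bar Z\|+G_H-\bar Y\le19\nu$ at $\hat\theta$, and Eq.~\eqref{eq:bias} gives $\|\nabla J(\hat\theta)\|\le20\nu=\sqrt\epsilon$. A union bound over $j$ proves (a).

(b) For $x\ge0$, both $(x-M)_+$ and $\min\{x,M\}^2/M$ are at most $\min\{x,x^2/M\}$. So if $M>M_\epsilon$, then $G_H-\bar Y\le\nu$ everywhere, and $\mathcal V=H^8\cdot M\nu/(WH^3)$ is valid. By Eq.~\eqref{eq:bias}, Lemma~\ref{lem:actor} applies. It gives $\|\nabla J(\hat\theta)\|\le12\nu$ with probability at least $1-17/144>7/8$. On this event $\|\bar Z\|+G_H-\bar Y\le15\nu$, so every accurate test passes. Each stage with $2^j>M_\epsilon$ therefore accepts with conditional probability at least $3/4$.

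Let $j_*$ be the first such stage, so $2^{j_*}\le2M_\epsilon$. Stage $j_*+i$ is reached with probability at most $4^{-i}$. Stage $j$ reads
\[
H(Kn+R_jn')=O\Big(H^7\big(j+\log(8/\delta)\big)\big(2^j/\epsilon+\tau\epsilon^{-3/2}\big)\Big)
\]
transitions. Summing over $j$ proves (b).

(c) For $p\in(1,2]$ we have $\min\{x,x^2/M\}\le x^pM^{1-p}$. Hence
\[
M_\epsilon\le1+(\sigma WH^3/\nu)^{1/(p-1)}=\tilde O(\epsilon^{-(q-1)/2}),
\]
and (b) gives the bound. Now suppose $\rho_\theta\le\br$. Take $q$ from Eq.~\eqref{eq:q} and $p=q/(q-1)$. Then $\bg^q\br\le1$, that is, $\bg^p\br^{\,p-1}\le1$. It follows that $\E_sX_h^p\le\bg^{ph}\br^{\,(p-1)(h+1)}\le\br^{\,p-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
Here $\bar Z=\nabla J$. H\"older's inequality gives
\[
\E_sX_h^2\le(\E_sX_h)^{\frac{p-2}{p-1}}(\E_sX_h^p)^{\frac1{p-1}}\le\sigma^{\frac1{p-1}}b^{2h},
\]
so the constant $\mathcal V$ of Appendix~\ref{app:hyper} is valid. Lemma~\ref{lem:actor} gives $\E\|\nabla J(\hat\theta)\|^2\le17\nu^2\le\epsilon$. The expected number of transitions is $Kn/(1-b)=O(\tau\epsilon^{-3/2})$.
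\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
We first construct a bounded function whose near-stationary points lie behind a sequence of $k$ hidden keys. We then realize it as the objective of an MDP. Finally we show that finding each key requires queries at more than $N$ states after the previous key has been found. Symbols introduced here are local to this section.

\subsection{The hard function}
Fix smooth functions $\Lambda$ and $g$ on $\R$ as follows. The function $\Lambda$ is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\Lambda'>0$ on $(0,1)$. The function $g$ is $0$ on $(-\infty,-2]$, is constant on $[5,\infty)$, has $0\le g'\le5$, and has $g'=5$ on $[-1,4]$. Let $R\ge11$ be a large absolute constant. Put
\[
\Pi_{a,b}(t)=\Lambda(t/R-a+1)\,\Lambda(b+1-t/R),\qquad
\phi(t)=20\,\Lambda(8k+7-t/R)\int_{-\infty}^t\Lambda(s/R+2)\,ds .
\]
Thus $\Pi_{a,b}=1$ when $t/R\in[a,b]$, and $\Pi_{a,b}=0$ when $t/R\notin(a-1,b+1)$.

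The \emph{keys} $v_1,\dots,v_k$ are unit vectors in $\R^{2m}$. For odd $j$, the first $m$ entries of $v_j$ are $\pm m^{-1/2}$ and the others are zero. For even $j$ the two halves are exchanged, so consecutive keys are orthogonal. For $z\in\R^{2m}$ let $y_j=\langle v_j,z\rangle$, and let $y_0\equiv5$. With $\lambda_j=\Pi_{8j,8j+11}$, define
\begin{align*}
A(t,z)&=\prod_{j=1}^k\big(1-\lambda_j(t)+\lambda_j(t)\Lambda(y_j-3)\big),\\
D(t,z)&=\phi(t)A(t,z)+\sum_{j=1}^k\Big[\Pi_{8j-1,8j}(t)\,\Lambda(y_{j-1}-2)\,g(y_j)+\Pi_{8j+3,8j+4}(t)\,\Lambda(y_j-2)\,g(y_{j-1})\Big].
\end{align*}
We call the terms in the sum \emph{guides}. Their supports in $t$ are disjoint. We have $0\le D\le O(k)$. As a function of $y_j$, $D$ is nondecreasing, and its derivative vanishes for $|y_j|>5$. For $t/R\in[8j-3,8j+5]$, only $y_{j-1}$ and $y_j$ affect $D$. For $t/R\le5$ no key does, and for $t/R\ge8k+5$ only $y_k$ does.

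Bounded rewards force $J$ to be bounded on $\R^d$, so we use a periodic background. Let $P=C'k$, where $C'$ is an absolute constant that is large compared with $R$. Let $\psi$ be smooth and even, with $\psi(P-s)=-\psi(s)$, with $\psi''$ bounded by an absolute constant, and with
\[
\psi'(s)=-s\ \text{ on }[0,9],\qquad-10\le\psi'\le-9\ \text{ on }[9,11],\qquad\psi'=-10\ \text{ on }[11,P/2].
\]
Then $\psi(s+P)=-\psi(s)$.

Let $d=4m+1$, and partition $\R^d$ into cubes of side $P$ centered at the points $P\mathbf n$, $\mathbf n\in\mathbb Z^d$. At least $2m+1$ entries of $\mathbf n$ have the same parity. Set $\varsigma=1$ if that parity is even and $\varsigma=-1$ otherwise. For $x$ in the cube, let $(t,z)$ be the first $2m+1$ coordinates of $x-P\mathbf n$ at which $\mathbf n$ has that parity, and let $u$ be the remaining coordinates. Define
\[
F(x)=\sum_{i=1}^d\psi(x_i)+\varsigma\,\Upsilon\,D(t,z),\qquad\Upsilon=\Lambda(2-8\|u\|/P)\,\Lambda(9-\|z\|).
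\]
The second term vanishes near the boundary of each cube, so $F$ is smooth. We say that $x$ \emph{detects} $v_j$ if $\|z\|\le10$ and $|y_j|\ge1$.

\begin{lemma}\label{lem:grad}
If $\|\nabla F(x)\|<1$, then $x$ detects $v_k$.
\end{lemma}
\begin{proof}
For $|s|\le P/2$ we have $|\psi'(s)|\ge\min\{|s|,9\}$. So the gradient of the background in $u$ has norm at least $\min\{\|u\|,9\}$, and likewise in $z$. For large $C'$ we have $\|D\nabla_u\Upsilon\|\le1$. Hence $\|u\|<2$, and the first factor of $\Upsilon$ equals $1$. If $\|z\|\ge9$, then $\Upsilon$ and its gradient vanish, and $\|\nabla_zF\|\ge9$. So $\|z\|<9$. Up to a sign and a constant, $F$ as a function of $(t,z)$ is then
\[
\Phi(t,z)=\psi(t)-\tfrac12\|z\|^2+\Lambda(9-\|z\|)D(t,z).
\]
The vector $\nabla_z\Phi$ equals $-cz$, with $c\ge1$, plus a combination of at most two orthogonal keys with $|y_j|\le5$. Projecting away from these keys gives $\|\nabla_z\Phi\|^2\ge\|z\|^2-50$. Hence $\|z\|<8$ and the cutoff equals $1$. For each key that affects $D$ at time $t$, we obtain
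\begin{equation}\label{eq:dir}
\partial D/\partial y_j-y_j=\langle v_j,\nabla_z\Phi\rangle<1 .
\end{equation}

\emph{Case $t/R\le5$.} Here $\partial_t\Phi=\psi'+\phi'$. For $t\le-R$ we have $\psi'=10$ and $\phi'\ge0$. For $t\ge-R$ we have $\psi'\ge-10$ and $\phi'=20$. So $\partial_t\Phi\ge10$, a contradiction.

\emph{Case $5<t/R\le8k+6$.} At most one $\lambda_j(t)$ lies in $(0,1)$, and all the others have zero derivative. Suppose $\lambda_j(t)\in(0,1)$. Let $j'=j-1$ if $\lambda_j$ is rising and $j'=j+1$ if it is falling. Then $j'=0$ or $\lambda_{j'}=1$ near $t$, and the guide $\Lambda(y_{j'}-2)g(y_j)$ has weight $1$. There are two possibilities.
\begin{itemize}
\item If $y_{j'}\le3$, then $A(\cdot,z)=0$ near $t$.
\item If $y_{j'}>3$, then Eq.~\eqref{eq:dir} gives $g'(y_j)-y_j<1$. This forces $y_j>4$, so the $j$th factor of $A(\cdot,z)$ is identically $1$.
\end{itemize}
In every situation, therefore, $\partial_tA=0$. The $t$-derivative of the guides is $O(1/R)$, hence at most $1$ in absolute value. Since $\psi'=-10$ and $\phi'=20$, the bound $|\partial_t\Phi|<1$ gives $A\in[0.4,0.6]$.

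At most two factors of $A$ differ from $1$. So some factor, say the $j$th, lies in $[0.4,0.8]$, and the product of the others is at least $0.4$. The two possibilities above exclude $\lambda_j\in(0,1)$, so $\lambda_j=1$ and $\Lambda(y_j-3)\in[0.4,0.8]$. Then $y_j<4$, and $\Lambda'(y_j-3)\ge c_\Lambda$ for a constant $c_\Lambda>0$ that depends only on $\Lambda$. Since $\phi(t)\ge100R$, the left side of Eq.~\eqref{eq:dir} is at least $40Rc_\Lambda-4$. This is a contradiction for large $R$.

\emph{Case $t/R>8k+6$.} The guides vanish, and $\lambda_k=1$ wherever $\phi\ne0$. If $y_k<1$, then $D=0$ nearby and $\partial_t\Phi=-10$. Hence $y_k\ge1$.
\end{proof}

We now split off the linear part of the first guide for each key. Write $F=F^\circ+\sum_j\Omega_jy_j$, where
\[
\Omega_j=5\varsigma\,\Upsilon\,\Pi_{8j-1,8j}(t)\,\Lambda(y_{j-1}-2).
\]
Define also
\[
\chi_j=\Lambda(3-8\|u\|/P)\,\Lambda(10-\|z\|)\,\Pi_{8j-2,8j+1}(t)\,\Lambda(y_{j-1}-1).
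\]
These functions are smooth and have the following properties.
\begin{enumerate}
\item[(F1)] The $\chi_j$ take values in $[0,1]$ and have disjoint supports. Moreover $\chi_j=1$ wherever $\Omega_j\ne0$.
\item[(F2)] There is an absolute constant $C_0\ge1$ such that the value, gradient and Hessian of $F^\circ$ have norm at most $C_0dk$. Those of $\chi_j$, and of $\Omega_j\langle\xi,z\rangle$ for any unit vector $\xi$, have norm at most $C_0$.
\item[(F3)] If $x$ detects none of $v_j,\dots,v_k$, then replacing $y_j,\dots,y_k$ by $0$ leaves $F^\circ$ and all $\Omega_l,\chi_l$ unchanged near $x$. After this replacement, $\Omega_l=\chi_l=0$ for $l>j$. If $j\ge2$ and $x$ does not detect $v_{j-1}$, then $\Omega_j=\chi_j=0$ near $x$.
\end{enumerate}
Property (F1) is read off from the cutoffs. For (F2), note that $\psi$, $\phi$ and their first two derivatives are $O(k)$, and that only boundedly many factors and guides are active near any $t$. For (F3), note that $F^\circ$ has $g(y_l)-5y_l$ in place of $g(y_l)$ in the first guide, and this is constant on $[-1,1]$. The second guide vanishes for $y_l\le2$.

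\subsection{The MDP}
Let $h\ge1$ be an integer and $\beta\in(0,1)$; both are chosen below. An action is a pair $(a',a'')\in[0,1)\times\{\pm1\}$. The behavior policy is uniform, and the reward is $a''$. For each $j\le k$, a state contains
\begin{itemize}
\item a \emph{label} $b_j\in[0,1)$,
\item a \emph{counter} $c_j\in\{0,\dots,h+1\}$,
\item a \emph{hint} $\xi_j\in\R^{2m}$, with entries $\pm m^{-1/2}$ on the support of $v_j$ and zeros elsewhere.
\end{itemize}
Call $(a'-b_j)\bmod1$ the $j$th \emph{offset}. Let $I_j=1$ if it is less than $1/\br$, and $I_j=0$ otherwise. A transition replaces $c_j$ by $I_j\min\{c_j+1,h+1\}$. It then draws all labels uniformly and all signs of the hints independently. The hint $\xi_j$ has mean $\beta v_j$ if the new counter $c_j$ equals $h$, and mean $0$ otherwise.

Under $\mu$, the offsets from time $1$ onward are independent and uniform, and they are independent of the actions. Each counter is determined by its last $h+1$ offsets. So the chain is exactly stationary after $h+2$ steps, and Assumption~\ref{a2} holds with $\tau=2h+4$.

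Set $Q=\lfloor\epsilon^{-\kappa}\rfloor$ and
\begin{gather*}
p_0=\frac{1-1/\br}{h+1},\qquad\ell=2C_0\br(h+1)\max\{W^{-1},U^{-1/2}\},\qquad\vartheta=\frac{8C_0\ell\sqrt\epsilon}{p_0},\\
m=\big\lceil400\log\big(32\epsilon^{-3}(Q+1)\big)\big\rceil,\qquad k=\lfloor1/(\vartheta d)\rfloor .
\end{gather*}
With $x=\theta/\ell$, define the policy by
\begin{gather*}
\rho_\theta(s,a)=\Big[1+\frac h{h+1}\sum_j\chi_j(x)(\br I_j-1)\Big]\big[1+a''p_0f(x,s)\big],\\
f(x,s)=\frac1{4C_0}\Big[\vartheta F^\circ(x)+\sum_j\Omega_j(x)\langle\xi_j,z\rangle\Big].
\end{gather*}

Let $\mathsf T$ be the sum of two independent geometric variables on $\{0,1,\dots\}$ with continuation probabilities $\gamma$ and $\hat\gamma$. Consider a single counter that starts from its stationary law under $\mu$, and at each step is reset with probability $p_0$ and advanced otherwise. Let $\Gamma$ be the probability that it equals $h$ at the independent time $\mathsf T$. Then $\Gamma$ depends only on $h,\br,\gamma,\hat\gamma$, and
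\[
\Gamma\ge\Prob(\mathsf T\ge h+1)\,p_0(1-p_0)^h\ge\bg^{h+1}p_0/3 .
\]
Set
\[
\beta=\vartheta/\Gamma=O(h^3\bg^{-h}\sqrt\epsilon),\qquad n=\Big\lfloor\frac1{400\beta^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{n\br^{\,h}}{8h}\Big\rfloor .
\]
If $q=2$, take $h=1$. Then $n$ and $N$ are $\Omega(1/\epsilon)$. If $q>2$, take the largest $h$ with $\bg^h\ge\sqrt\epsilon\log^4(1/\epsilon)$. Then $h=O(\log(1/\epsilon))$, $n=\Omega(\log^2(1/\epsilon))$ and $\br^{\,h}=\bg^{-qh}=\tilde\Omega(\epsilon^{-q/2})$. In both cases, for small $\epsilon$,
\[
\beta<1,\quad1\le k\le1/\epsilon,\quad n\ge3\log(4k),\quad k=\tilde\Omega(\epsilon^{-1/2}),\quad N=\tilde\Omega(\epsilon^{-q/2}),\quad d,\tau=O(\log(1/\epsilon)).
\]

\begin{lemma}\label{lem:mdp}
The ratio $\rho_\theta$ defines a policy that satisfies Assumption~\ref{a1} and $\rho_\theta\le\br$. If $\theta/\ell$ does not detect $v_k$, then $\|\nabla J(\theta)\|\ge2\sqrt\epsilon$.
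\end{lemma}
\begin{proof}
Under $\mu(\cdot|s)$ the two factors of $\rho_\theta$ are independent and have mean $1$. By (F1), the first lies between $1/(h+1)$ and $\br(1-p_0)$. By (F1), (F2) and $\vartheta dk\le1$, the function $f$ and its first two derivatives have norm at most $1/2$. So the second factor lies between $1/2$ and $1+p_0$, and $0<\rho_\theta\le\br$.

Put $C=C_0\br(h+1)\ge1$. As a function of $x$, $\log\rho_\theta$ has gradient of norm at most $C+1$ and Hessian of norm at most $2C^2+2$. The choice of $\ell$ now gives Assumption~\ref{a1}.

The expected reward of $\pi_\theta$ in state $s$ is $p_0f(x,s)$. Since $\hat i\equiv1$, we have $(1-\gamma)J(\theta)=p_0\E f(x,s_{\mathsf T})$, where the chain starts from $d_\mu$ and follows $\pi_\theta$. Suppose $\Omega_j(x)\ne0$. Then $\chi_j(x)=1$, so in every state $\pi_\theta$ yields $I_j=0$ with probability exactly $p_0$. The $j$th hint of $s_{\mathsf T}$ therefore has mean $\Gamma\beta v_j=\vartheta v_j$. It follows that
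\[
J(\theta)=\frac{p_0\vartheta}{4C_0(1-\gamma)}F(\theta/\ell)=\frac{2\ell\sqrt\epsilon}{1-\gamma}F(\theta/\ell).
\]
Lemma~\ref{lem:grad} completes the proof.
\end{proof}

\subsection{The cost of one key}
Draw the keys independently and uniformly, and run the behavior chain in stationarity, with time indexed by $\mathbb Z$. Let $\mathcal D_j$ consist of $v_j$ and the $j$th offsets and hints at all times. The collections $\mathcal D_1,\dots,\mathcal D_k$, the action sequence and the learner's random seed are mutually independent. Labels are determined by actions and offsets. We count the output as a final submitted point, so at most $Q+1$ points $x=\theta/\ell$ are submitted.

A \emph{$j$-query} is a query whose point detects $v_{j-1}$. Every query is a $1$-query. The \emph{$j$th truncated run} executes the learner with $y_j,\dots,y_k$ replaced by $0$ in $F^\circ$ and in all $\Omega_l,\chi_l$. It is stopped when a $j$-query is submitted at an $(N+1)$st distinct state, before that query is answered. By (F3), its answers depend only on the actions, on $\mathcal D_1,\dots,\mathcal D_{j-1}$, and on the $j$th offset and hint of the states that receive $j$-queries.

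\begin{lemma}\label{lem:info}
With probability at least $1-1/(2k)$, no point submitted in the $j$th truncated run detects any of $v_j,\dots,v_k$.
\end{lemma}
\begin{proof}
Call a state \emph{informative} if its counter $c_j$ equals $h$. Write $I(i)$ for the value of $I_j$ at time $i$. The state at time $i$ is informative exactly when $I(i-h)=\dots=I(i-1)=1$ and $I(i-h-1)=0$. Call a maximal interval of ones \emph{long} if its length is at least $h$. Each long interval produces exactly one informative time $i$, and it contains $i-1$.

\emph{Step 1: few informative states are queried.} Draw in advance, for each time, both a biased and an unbiased $j$th hint; the counter selects between them. Condition on these and on all other randomness except the $j$th offsets. To \emph{expose} a time means to reveal its offset and, if $I=1$ there, to reveal the offsets to its left and right up to and including the first time with $I=0$ on each side. Before answering the first $j$-query at the state of time $i$, expose times $i$ and $i-1$. This determines all answers at that state. There are at most $2N$ exposures, and the unrevealed offsets remain independent and uniform.

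After each exposure, every maximal interval of ones is either fully revealed or fully unrevealed. An exposure can thus reveal a new long interval only if some unrevealed window of $h$ times containing the exposed time consists of ones. This has conditional probability at most $h\br^{-h}$. The number $X$ of long intervals revealed therefore satisfies
\[
\E2^X\le(1+h\br^{-h})^{2N}\le\exp(n/4),\qquad\Prob(X>n)\le\exp(-n/3)\le\frac1{4k}.
\]
At most $X$ informative states receive an answered $j$-query.

\emph{Step 2: $n$ biased hints do not reveal a key.} Stop the run also just before it answers a $j$-query at an $(n+1)$st informative state. By Step 1, this changes the run with probability at most $1/(4k)$. Given $v_j$ and the offsets, the biased hints are i.i.d. So we may draw a list of $n$ biased hints in advance and assign them to informative states in the order of their first $j$-query. The submitted points are then functions of this list and of randomness that is independent of the list and of $v_j,\dots,v_k$.

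Let $\Prob_0$ be the law under which the list consists of unbiased hints instead. Under $\Prob_0$ the submitted points are independent of $v_j,\dots,v_k$. Let $\mathcal B$ be the event that one of the points detects one of these keys. Hoeffding's inequality with $\|z\|\le10$ gives
\[
\Prob_0(\mathcal B)\le2k(Q+1)\exp(-m/200).
\]
Given $v_j$, the likelihood ratio $\mathrm d\Prob/\mathrm d\Prob_0$ is a product of $mn$ factors $1\pm\beta$, whose signs are independent and fair under $\Prob_0$. Its second moment is $(1+\beta^2)^{mn}\le\exp(m/400)$. By the Cauchy--Schwarz inequality and the choice of $m$,
\[
\Prob(\mathcal B)\le\big(2k(Q+1)\exp(-m/400)\big)^{1/2}\le\frac1{4k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With probability at least $1/2$, the event of Lemma~\ref{lem:info} holds for all $j\le k$. Work on this event, and suppose that (i) fails. By Lemma~\ref{lem:mdp}, the output detects $v_k$.

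In the true run, let $\sigma_j$ be the index of the first submitted point that detects one of $v_j,\dots,v_k$, and let $\sigma_0=1$. Then $\sigma_0\le\sigma_1\le\dots\le\sigma_k<\infty$. By (F3), the true run and the $j$th truncated run agree up to and including the submission of point $\sigma_j$, unless the truncated run stops earlier. Since the truncated run detects none of $v_j,\dots,v_k$, it does stop earlier. So more than $N$ distinct states receive $j$-queries with index below $\sigma_j$. Every $j$-query has index at least $\sigma_{j-1}$.

The $k$ index ranges $[\sigma_{j-1},\sigma_j)$ are disjoint, and more than $N$ distinct states are queried in each. This gives at least $kN$ queries and at least $N$ transitions. At most $B$ of the states queried in a range are in the buffer when the range begins, and the others are read during it. Hence at least $k(N-B)$ transitions are read, and (ii) holds. Averaging over the keys gives a fixed problem with the stated property.
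\end{proof}

\section{Proof of Corollary~\ref{cor}}
Both lower bounds follow from Theorem~\ref{thm:lower}, with $C_2$ so large that $B\le N/2$ in the first regime. For the first upper bound, run COMPS with $\delta=1/10$ and abort it after ten times the bound on $\E T$. It succeeds with probability at least $4/5$ and respects the query budget.

For the second upper bound, return to the notation of Appendix~\ref{app:hyper}. By the proof of Theorem~\ref{thm:upper}(c), we can choose a known $M>M_\epsilon$ with $M=\tilde O(\epsilon^{-(q-1)/2})$. Then $\|\bar Z-\nabla J\|\le2\nu$ and $\E_s\|Z\|^2=O(H^5M\nu)$. On every block, $\|Z\|\le WH^3M$, and $Z$ is Lipschitz with constant $L'=(W^2+U)H^4M$.

Store $n_0$ blocks, each preceded by a gap of discarded transitions. The function $\mathsf d$ is submultiplicative and $\mathsf d(\lceil2\tau\rceil)\le1/2$. So gaps of length $O(\tau\log n_0)$ let us couple the stored blocks with independent stationary blocks, with failure probability at most $1/20$. Let $\hat Z$ be the average of $Z$ over the blocks.

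Take a $\nu/(4L')$-net of the ball of radius $4GK/L$ around $\theta_0$, and a $1/2$-net of the unit sphere. Both have logarithmic cardinality $O(d\log(M/\epsilon))$. For net points $\theta$ and $v$ and independent blocks, Bernstein's inequality gives
\[
\Prob\big(|\langle v,\hat Z(\theta)-\bar Z(\theta)\rangle|>\nu/4\big)\le2\exp\big(-\Omega(n_0\nu/(H^5M))\big).
\]
Hence some $n_0=\tilde O(dM/\nu)=\tilde O(\epsilon^{-q/2})$ ensures, with overall probability at least $9/10$, that $\|\hat Z-\bar Z\|\le\nu$ on the ball. On this event $\|\hat Z-\nabla J\|\le3\nu$ there.

Run $\theta_{t+1}=\theta_t+\hat Z(\theta_t)/L$ for $K$ steps. By induction each step has length at most $(G+3\nu)/L\le4G/L$, so the iterates stay in the ball. Eq.~\eqref{eq:asc} with $\eta=1/L$ gives
\[
\min_{t<K}\|\nabla J(\theta_t)\|^2\le2L\Delta/K+9\nu^2\le10\nu^2 .
\]
The iterate that minimizes $\|\hat Z(\theta_t)\|$ thus has $\|\nabla J\|\le(\sqrt{10}+6)\nu\le\sqrt\epsilon$. This learner stores $n_0H$ states and reads $\tilde O(\epsilon^{-q/2})$ transitions. It makes $Kn_0H=\tilde O(\epsilon^{-q/2-1})$ queries, which is at most $\epsilon^{-\kappa}$ for small $\epsilon$. \qed

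\end{document}
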